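\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\Alt}{\mathit{Alt}}
\newcommand{\act}{\mathit{act}}
\newcommand{\win}{\mathit{win}}

\title{The Price of Avoiding Diffusion of Responsibility\\ in Consecutive Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao proved that if agents act consecutively and with perfect information, then they can avoid diffusion of responsibility only by electing a dictator. This paper studies the cost of such an election. It considers the mechanisms from which diffusion can be removed without changing the power of any coalition.

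For yes/no decisions, removing diffusion turns a tree with $s$ leaves into one with $s^{(1+o(1))\log_2\log_2 s}$ leaves in the worst case. The upper and lower bounds match, including the leading constant in the exponent. More generally, if up to $q$ agents may share responsibility, then the worst-case exponent is $(1+o(1))\log_2\lambda$ as $\lambda=(\log_2 s)/q$ grows. For any fixed number of alternatives, polynomial size can be guaranteed exactly when $\Omega(\log s)$ agents may share responsibility.

The upper bound is obtained by repeatedly shrinking a committee. The lower bound is obtained from an explicit arbitration mechanism, by following a random decision path in any mechanism that replaces it.
\end{abstract}

\section{Introduction}

When a decision is made by a group of people or machines, one would like to know whom to hold to account for it. This is hard if several members of the group can each point to another member who could also have prevented the outcome. A natural remedy is to redesign the procedure. The parties, however, are unlikely to accept a new procedure that takes power away from them, or one that is much more complicated than the old one. In this paper, we ask how complicated the new procedure must be if every group is to keep its power.

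As an example, consider an appeal heard by three judges, $A$, $B$, and $C$, who announce their votes one at a time until two of them agree, see Figure~\ref{fig:court} (left). Suppose that $A$ votes to allow the appeal and then $B$ and $C$ vote to dismiss it. Who is responsible for the dismissal?

\begin{figure}[ht]
\centering
\begin{tikzpicture}[level distance=9mm,
 ag/.style={circle,draw,inner sep=1.5pt},
 level 1/.style={sibling distance=32mm},
 level 2/.style={sibling distance=13mm},
 level 3/.style={sibling distance=9mm}]
\node[ag]{$A$}
 child{node[ag]{$B$} child{node{Yes}}
   child{node[ag]{$C$} child{node{Yes}} child{node{\underline{No}}}}}
 child{node[ag]{$B$}
   child{node[ag]{$C$} child{node{Yes}} child{node{No}}} child{node{No}}};
\node[ag] at (7,0) {$A$}
 child{node[ag]{$B$} child{node{Yes}} child{node{No}}}
 child{node[ag]{$C$} child{node{Yes}} child{node{No}}};
\end{tikzpicture}
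\caption{Voting in turn (left) and assigning the case to one judge (right).}\label{fig:court}
\end{figure}

We use the counterfactual notion of responsibility, which comes from the principle of alternative possibilities discussed by \citet{f69}. An agent is responsible for an outcome if, at some moment on the way to it, the agent had a strategy that would have prevented it whatever the others did. In our scenario, which ends at the underlined leaf, both $B$ and $C$ are responsible. This is called \emph{diffusion of responsibility}.

\citet{nt-diffusion} proved that every consecutive mechanism without diffusion is an \emph{elected dictatorship}: on each decision path, some agent at some point can single-handedly force any alternative. Figure~\ref{fig:court} (right) shows such a mechanism. In it, judge $A$ assigns the case to $B$ or to $C$, and only the assigned judge is responsible. The two mechanisms in the figure distribute power in the same way. In both, any two judges can force either outcome and no single judge can force anything. We call such mechanisms \emph{equivalent}, and we call a mechanism \emph{repairable} if it is equivalent to one without diffusion.

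In this example, the repair costs nothing, as the new tree is smaller than the old one. If this were always so, then the theorem of Naumov and Tao would impose only a change of form on a repairable mechanism. We show that it also imposes a cost, and we determine this cost. By Theorems~\ref{th:upper} and~\ref{th:lower}, \textbf{removing diffusion from a repairable yes/no mechanism with $s$ leaves requires $s^{(1+o(1))\log\log s}$ leaves in the worst case, and this many always suffice}. Logarithms are to base 2 unless another base is shown.

The cost is not an artifact of writing procedures as trees, because it also appears in their duration. If all moves are binary, then a repairable yes/no procedure with at most $h$ moves has to be replaced, in the worst case, by one with $(1+o(1))\,h\log h$ moves.

One might hope to escape the cost by tolerating a little diffusion, say among at most ten agents. This does not change even the leading constant. If $q$ agents may share responsibility, then the worst-case exponent is $(1+o(1))\log\lambda$ as $\lambda=(\log s)/q$ grows. For any fixed number of alternatives, \textbf{repairable mechanisms can be replaced by equivalent ones of polynomial size with at most $q$ responsible agents exactly when $q=\Omega(\log s)$}. The lower bound holds even if diffusion is restricted for just one ``harmful'' alternative. The mechanisms that attain it have a number of agents that grows with $s$. Some growth is unavoidable, since for a fixed number of agents our construction has polynomial size.

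The earlier work closest to ours, besides the theorem above, addresses different questions. \citet{nt-gap} show that, for yes/no decisions, elected dictatorships are also exactly the mechanisms in which somebody is responsible for every outcome. As a result, our bounds also give the price of closing the responsibility gap (Corollary~\ref{cor:gap}). \citet{jn25} find the complexity of checking whether a given mechanism is diffusion-free, and leave the design of such mechanisms for future work. \citet{mn26} keep the decision graph fixed and reassign its nodes so that \emph{at least} $k$ agents are responsible for any harm. We know of no earlier bounds on the growth in size or duration caused by reducing diffusion.

Electing a dictator on behalf of an unknown powerful coalition resembles finding a knight among knights and spies \citep{w14} and electing an honest leader in a distributed system \citep{f99}. Those problems concern an honest majority, and the second is solved with randomness. Here the power structure is arbitrary, the mechanism is deterministic, and the cost is compared with that of making the decision itself. A comparison of this kind for Boolean formulas was made by \citet{kp20}, who convert monotone formulas for majority into formulas of three-input majority gates with only polynomial overhead.

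Our proofs use three known ideas. The first, familiar from leader election \citep{f99}, is to shrink a committee in rounds. The second is to bound the size of a tree by an adversary who leaves many choices open, as in the Prover--Delayer games of \citet{pi00}. The third is to obtain several disjoint groups with the same ability from the level sets of a function on nodes, as in Lemma~10 of \citet{mn26}.

The next section gives the definitions. After that, we construct the repaired mechanism, present the mechanism that is hard to repair, and derive the two theorems. The last section concludes.

\section{Decision-Making Mechanisms}

We work in the model of \citet{nt-diffusion}. It has no concurrent moves, hidden information, or chance.

\begin{definition}\label{df:mechanism}
A \textbf{mechanism} $(\Ag,\Alt,T,\act,\ell)$ consists of a set $\Ag$ of agents, a set $\Alt$ of at least two alternatives, a finite rooted tree $T$, a function $\act$ from the non-leaf nodes to $\Ag$, and a function $\ell$ from the leaves onto $\Alt$.
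\end{definition}

Throughout the paper, $m=|\Alt|$ and $\mu=\lceil\log m\rceil$. The \emph{size} of a mechanism is its number of leaves. Its \emph{height} is the largest number of edges on a root-to-leaf path. A mechanism is \emph{binary} if no node has more than two children. The mechanisms in Figure~\ref{fig:court} are binary, with sizes 6 and 4 and heights 3 and 2. Every node counts as its own ancestor. A \emph{coalition} is any subset of $\Ag$.

\begin{definition}\label{df:win}
For a coalition $C$ and a set $S\subseteq\Alt$, a node $n$ belongs to $\win_C(S)$ if one of the following holds:
\begin{enumerate}
\item $n$ is a leaf and $\ell(n)\in S$;
\item $n$ is not a leaf, $\act(n)\in C$, and some child of $n$ belongs to $\win_C(S)$;
\item $n$ is not a leaf, $\act(n)\notin C$, and every child of $n$ belongs to $\win_C(S)$.
\end{enumerate}
\end{definition}

In other words, $C$ has a strategy from $n$ that guarantees an outcome in $S$. We say that $C$ can \emph{force} $Y$ at $n$ if $n\in\win_C(\{Y\})$, and that it can \emph{prevent} $Y$ at $n$ if $n\in\win_C(\Alt\setminus\{Y\})$. We identify an agent $a$ with the coalition $\{a\}$.

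\begin{definition}\label{df:responsible}
An agent is \textbf{responsible} at a leaf $n$ if the agent can prevent $\ell(n)$ at some ancestor of $n$. The \textbf{diffusion degree} of a mechanism is the largest number of agents responsible at one leaf. A mechanism is \textbf{diffusion-free} if this number is at most one.
\end{definition}

The diffusion degrees in Figure~\ref{fig:court} are 2 and 1.

A node with a single child lies in the same sets $\win_C(S)$ as that child. Deleting such a node changes neither the size, nor the power of any coalition, nor the agents responsible at any leaf, and it does not increase the height. We therefore assume that \emph{every non-leaf node has at least two children}. The number of nodes is then less than twice the size.

\begin{definition}\label{df:decisive}
A coalition is \textbf{decisive at} a node if it can force each alternative at that node. It is \textbf{decisive} if it is decisive at the root. An agent who is decisive at a node is a \textbf{dictator} at that node. A mechanism is an \textbf{elected dictatorship} if every root-to-leaf path contains a node that has a dictator.
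\end{definition}

\begin{definition}\label{df:equivalent}
Two mechanisms with the same agents and alternatives are \textbf{equivalent} if, for all $C$ and $S$, the root belongs to $\win_C(S)$ either in both mechanisms or in neither. A mechanism is \textbf{repairable} if it is equivalent to a diffusion-free mechanism.
\end{definition}

In the terminology of \citet{mp82}, equivalent mechanisms have the same effectivity function. We will use the following standard facts.

\begin{lemma}\label{lm:basic}
For any node $n$, coalitions $C,D$, and sets $S,S'\subseteq\Alt$:
\begin{enumerate}
\item The set $\win_C(S)$ is monotone in $C$ and in $S$, is empty if $S=\varnothing$, and contains $n$ if all leaves in the subtree of $n$ have labels in $S$.
\item If $C\cap D=\varnothing$ and $n\in\win_C(S)\cap\win_D(S')$, then $S\cap S'\neq\varnothing$.
\item Either $n\in\win_C(S)$ or $n\in\win_{\Ag\setminus C}(\Alt\setminus S)$.
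\end{enumerate}
\end{lemma}
\begin{proof}
All items follow from Definition~\ref{df:win} by induction from the leaves. For item~1, the step is immediate. For item~2, agent $\act(n)$ is outside at least one of the two coalitions, so some child of $n$ belongs to both sets. For item~3, assume by symmetry that $\act(n)\in C$. Either some child of $n$ is in $\win_C(S)$, or all children are in $\win_{\Ag\setminus C}(\Alt\setminus S)$.
\end{proof}

Item~2 has two consequences that we use often. First, any two decisive coalitions intersect, because $m\ge2$. Second, an agent $a$ is not responsible at a leaf $n$ if $\Ag\setminus\{a\}$ can force $\ell(n)$ at every ancestor of $n$.

\section{Technical Results}

We begin by describing the power structure of repairable mechanisms. We then show how to reduce their diffusion degree by running them several times. Next, we define the arbitration mechanism and prove that any replacement for it with a low diffusion degree has many leaves. Theorems~\ref{th:upper} and~\ref{th:lower} are stated at the end of the section.

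\subsection{Repairable Mechanisms}

\begin{definition}
A mechanism is \textbf{all-or-nothing} if, for each coalition $C$, either $C$ or $\Ag\setminus C$ is decisive.
\end{definition}

Both mechanisms in Figure~\ref{fig:court} have this property. The next lemma uses Theorem~1 of \citet{nt-diffusion}, which states that every diffusion-free mechanism is an elected dictatorship. The argument is their proof of the two-agent case, applied to a coalition and its complement.

\begin{lemma}\label{lm:aon}
Elected dictatorships and repairable mechanisms are all-or-nothing.
\end{lemma}
\begin{proof}
Consider an elected dictatorship and a coalition $C$. Call a node \emph{settled} if $C$ or $\Ag\setminus C$ is decisive at it. If all children of a non-leaf node are settled, then so is the node. Indeed, either the side containing the acting agent is decisive at some child, or the other side is decisive at all children. Hence, if the root were not settled, there would be a root-to-leaf path with no settled nodes. This is impossible, because a node that has a dictator is settled.

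By the theorem of Naumov and Tao, a repairable mechanism is equivalent to an elected dictatorship. Equivalent mechanisms have the same decisive coalitions.
\end{proof}

\begin{lemma}\label{lm:test}
Let $M$ and $N$ have the same agents and alternatives. If $M$ is all-or-nothing and each coalition decisive in $M$ is decisive in $N$, then $M$ and $N$ are equivalent.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lm:basic}. If $C$ is decisive in $M$, then in both mechanisms the root is in $\win_C(S)$ iff $S\ne\varnothing$. Otherwise, $\Ag\setminus C$ is decisive in both mechanisms, and in both the root is in $\win_C(S)$ iff $S=\Alt$.
\end{proof}

Fix a binary tree of height $\mu$ with one leaf for each alternative. The \emph{menu} of an agent $a$ is the mechanism obtained by giving all non-leaf nodes of this tree to $a$. The next lemma shows that, up to equivalence, the theorem of Naumov and Tao has a converse.

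\begin{lemma}\label{lm:prune}
Every elected dictatorship $M$ is equivalent to a diffusion-free mechanism $N$ of no greater size. If $M$ is binary, then $N$ is binary and of no greater height.
\end{lemma}
\begin{proof}
Let $X$ be the set of nodes that have a dictator while none of their proper ancestors does. Each root-to-leaf path contains exactly one node of $X$. To obtain $N$, replace the subtree of each $v\in X$ by the menu of its dictator $a_v$. The old subtree had at least $m$ leaves, so the claims about size and height hold.

In both mechanisms, a node $v\in X$ belongs to $\win_C(S)$ iff either $S=\Alt$, or $a_v\in C$ and $S\neq\varnothing$. By Definition~\ref{df:win}, the sets $\win_C(S)$ of the two mechanisms then agree on all ancestors of nodes in $X$. In particular, the mechanisms are equivalent.

Consider a leaf $n$ of $N$ below $v\in X$, an agent $b\ne a_v$, and an ancestor $u$ of $n$. If $u$ is in the menu, then $a_v$ can force $\ell(n)$ at $u$. Otherwise, $u$ is a proper ancestor of $v$. Then the subtree of $u$ is an elected dictatorship and $b$ is not a dictator at $u$, so $\Ag\setminus\{b\}$ is decisive at $u$ by Lemma~\ref{lm:aon}. In both cases, $\Ag\setminus\{b\}$ can force $\ell(n)$ at $u$. Therefore, $b$ is not responsible at $n$.
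\end{proof}

\subsection{Shrinking a Committee}

A decisive coalition can use repeated runs of a mechanism to spell out the name of one of its members. The names can be short, because only a few candidates are needed.

\begin{lemma}\label{lm:small}
An all-or-nothing mechanism of size $s$ has a decisive coalition with at most $\lfloor\log s\rfloor$ members.
\end{lemma}
\begin{proof}
Every non-leaf node has at least two children, so some leaf $n$ has depth at most $\lfloor\log s\rfloor$. The set $B$ of agents acting on the path to $n$ can force $\ell(n)$ at the root. By item~2 of Lemma~\ref{lm:basic}, coalition $\Ag\setminus B$ is not decisive. Hence, $B$ is decisive.
\end{proof}

\begin{lemma}\label{lm:committee}
Let $M$ be an all-or-nothing mechanism of size $s$ and height $h$, let $B$ be a finite decisive coalition, and let $q\ge1$ be an integer. Let $t\ge0$ be the least integer such that $qm^t\ge|B|$. Then $M$ is equivalent to a mechanism $N$ of diffusion degree at most $q$ such that
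\begin{enumerate}
\item the size of $N$ is at most $(q+m)s^{t+1}$, and at most $ms^t$ if $q=1$;
\item if $M$ is binary, then $N$ is binary and has height at most $(t+1)h+q+\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $M$ has a dictator at the root, let $N$ be the menu of that dictator. From now on, assume that it has none. Then $|B|\ge2$, and $\Ag\setminus\{a\}$ is decisive in $M$ for each agent $a$.

The new mechanism keeps track of a \emph{committee} $F$, initially equal to $B$, and starts with $t$ rounds. Before round $j$, we have $qm^{t-j}<|F|\le qm^{t-j+1}$. Thus, we can fix subsets $F_Y\subseteq F$, one for each $Y\in\Alt$, that cover $F$ and have exactly $qm^{t-j}$ members each. The subsets may overlap. In round $j$, all agents play a copy of $M$. If its result is $Y$, then the committee becomes $F_Y$.

After the rounds, $|F|=\min(q,|B|)$. A coalition $C$ that is decisive in $M$ contains some $b\in B$, and in each round it can force a result that keeps $b$ on the committee. Therefore,
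\begin{equation}\label{eq:seat}
\text{each coalition decisive in $M$ can secure a member on the final committee.}
\end{equation}

\smallskip\noindent\emph{Case 1:} $q=1$. End the mechanism with the menu of the only committee member. The result is an elected dictatorship of size $ms^t$ and height at most $th+\mu$. It is equivalent to $M$ by statement~\eqref{eq:seat} and Lemma~\ref{lm:test}. Lemma~\ref{lm:prune} gives the required mechanism $N$.

\smallskip\noindent\emph{Case 2:} $q\ge2$. Then $2\le|F|\le q$. After the rounds, the agents play one more copy of $M$, whose result $Y$ is passed to the committee for \emph{review}. In the review, each member except the last, in turn, either confirms $Y$ or passes. A confirmation ends the process with outcome $Y$. If they all pass, then the process ends with the menu of the last member. The review has $|F|-1+m$ leaves and height $|F|-1+\mu$, which gives the stated bounds for the resulting mechanism $N$.

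At the start of the review, any one member of $F$ can force $Y$. Thus, a coalition that is decisive in $M$ and meets $F$ is decisive at the root of the last copy of $M$. By statement~\eqref{eq:seat} and Lemma~\ref{lm:test}, mechanisms $M$ and $N$ are equivalent.

It remains to show that an agent $a$ outside the final committee $F$ of a leaf $n$ is not responsible at $n$. Consider any ancestor $u$ of $n$. If $u$ lies in the last copy of $M$ or in the review, then $F$ can force $\ell(n)$ at $u$, because $F$ makes all moves of the review and every review can end with every alternative. Suppose that $u$ precedes the last copy. Coalition $\Ag\setminus\{a\}$ is decisive in $M$. It also meets every possible final committee, since each has at least two members. Thus, it is decisive at the root of every last copy of $M$, and hence at $u$. In both cases, $\Ag\setminus\{a\}$ can force $\ell(n)$ at $u$.
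\end{proof}

Lemmas~\ref{lm:aon}, \ref{lm:small}, and~\ref{lm:committee} imply the next statement.

\begin{lemma}\label{lm:repairable}
A mechanism is repairable iff it is all-or-nothing.
\end{lemma}

\subsection{The Arbitration Mechanism}

The construction above looks wasteful, as it pays for a full run of $M$ each time the committee shrinks. We now build a mechanism for which this cannot be avoided. In it, $k$ proposers divide into two sides, and a long routing process selects a panel that settles their dispute. Every way of dividing the proposers has its own routers and panels. Making a decision takes one dispute. Intuitively, singling out one proposer takes $\log k$ disputes, and the work spent on one of them does not help with the others.

Fix integers $d\ge k\ge2$. A \emph{split} is an \emph{unordered} partition of $\{1,\dots,k\}$ into two nonempty sides. There are three kinds of agents, all distinct:
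\begin{itemize}
\item a \emph{proposer} $i$ for each $i\in\{1,\dots,k\}$;
\item a \emph{router} $(\pi,u)$ for each split $\pi$ and each binary string $u$ of length less than $d$;
\item a \emph{referee} $(\pi,y,\{i,j\})$ for each split $\pi$, each $y\in\{0,1\}^d$, and each pair $i,j$ on different sides of $\pi$.
\end{itemize}

\begin{definition}\label{df:arbitration}
The \textbf{arbitration mechanism} $G_{k,d}$ has alternatives Yes and No and three stages.
\begin{enumerate}
\item Proposers $1,\dots,k$ in turn vote Yes or No. A unanimous vote is the outcome. Otherwise, the votes determine a split $\pi$.
\item A string $y\in\{0,1\}^d$ is built, starting from the empty string. When the current string is $u$, router $(\pi,u)$ appends a bit.
\item While both sides of $\pi$ have proposers left, let $\{i,j\}$ be the lexicographically first pair of remaining proposers from different sides. Referee $(\pi,y,\{i,j\})$ removes either $i$ or $j$. The outcome is the common vote of the proposers left at the end.
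\end{enumerate}
For $m$ alternatives, mechanism $G^m_{k,d}$ is obtained from the tree of a menu by making each of its binary choices with a copy of $G_{k,d}$. All copies use the same agents.
\end{definition}

\begin{lemma}\label{lm:G}
Mechanism $G^m_{k,d}$ is binary, repairable, and of height at most $\mu(d+2k-1)$. Each coalition decisive in $G_{k,d}$ is decisive in $G^m_{k,d}$.
\end{lemma}
\begin{proof}
The three stages take at most $k$, $d$, and $k-1$ binary moves. A coalition decisive in $G_{k,d}$ controls every choice in the menu, so it is decisive in $G^m_{k,d}$. By Lemma~\ref{lm:repairable}, it remains to show that $G_{k,d}$ is all-or-nothing.

Reversing all votes in stage~1 does not change the split. This reversal is therefore an automorphism of the tree that preserves $\act$ and exchanges the two outcomes. Hence, a coalition that can force one outcome at the root is decisive. By item~3 of Lemma~\ref{lm:basic}, either $C$ can force Yes or $\Ag\setminus C$ can force No.
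\end{proof}

Any two decisive coalitions intersect. We next define $k$ decisive coalitions whose common members are hard to find. A \emph{key} $x$ assigns a string $x_\pi\in\{0,1\}^d$ to each split $\pi$. For a string $u$ of length at most $d$, let $\mathit{err}_x(\pi,u)$ be the number of positions in which $u$ differs from the prefix of $x_\pi$ of the same length. A referee $(\pi,y,\{i,j\})$ is \emph{active} under $x$ if $\mathit{err}_x(\pi,y)<k$.

\begin{definition}\label{df:K}
For a key $x$ and $1\le i\le k$, coalition $K_i(x)$ consists of proposer $i$, all routers $(\pi,u)$ with $\mathit{err}_x(\pi,u)=i-1$, and all active referees whose pair contains $i$.
\end{definition}

\begin{lemma}\label{lm:K}
For each key $x$:
\begin{enumerate}
\item every coalition $K_i(x)$ is decisive in $G^m_{k,d}$;
\item if $i\ne j$, then every member of $K_i(x)\cap K_j(x)$ is an active referee whose split separates $i$ from~$j$;
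\item an inactive referee belongs to none of the coalitions $K_i(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items~2 and~3 follow from Definition~\ref{df:K}. By Lemma~\ref{lm:G}, it suffices to prove item~1 for $G_{k,d}$. Let proposer $i$ vote for the desired outcome. If the vote is not unanimous, let each router in $K_i(x)$ append the next bit of $x_\pi$. In stage~2, the number of errors starts at zero and grows by at most one per move. Once it equals $i-1$, the acting router is in $K_i(x)$, so it grows no further. Thus, $\mathit{err}_x(\pi,y)\le i-1<k$. Every referee who could remove $i$ in stage~3 is then in $K_i(x)$ and removes the other proposer instead. Therefore, the vote of $i$ is the outcome.
\end{proof}

If the key is chosen uniformly at random, then each referee is active with probability
\begin{equation}\label{eq:rho}
\rho=2^{-d}\sum_{j<k}\binom dj\le 2^{-d}\left(\frac{ed}{k}\right)^{k}.
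\end{equation}
For referees with pairwise different splits, these events are independent.

\subsection{A Random Decision Path}

In this subsection, $k=q2^R$ for positive integers $q$ and $R$. We fix a mechanism $N$ with the agents and alternatives of $G^m_{k,d}$ and an alternative $Z$. Nothing is assumed about the tree of $N$ except that
\begin{enumerate}
\item[(A)] each coalition decisive in $G^m_{k,d}$ can prevent $Z$ at the root of $N$;
\item[(B)] at most $q$ agents are responsible at each leaf of $N$ labeled with $Z$.
\end{enumerate}
We call the leaves labeled with $Z$ the \emph{$Z$-leaves}. To show that there are many of them, we define a random walk that always ends at a $Z$-leaf but is unlikely to end at any given one.

A node of $N$ is \emph{live} if its subtree contains a $Z$-leaf. The root is live because $\ell$ is onto. A live node is \emph{critical} if it has a child that is not live. By moving to that child, the acting agent prevents $Z$. Hence,
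\begin{equation}\label{eq:critical}
\text{the agent acting at a critical node is responsible at every $Z$-leaf below that node.}
\end{equation}

Given a key $x$, write $K_i$ for $K_i(x)$ and $W_i$ for the set $\win_{K_i}(\Alt\setminus\{Z\})$ of mechanism $N$. The walk maintains a current node $v$ and a set $P\subseteq\{1,\dots,k\}$ such that
\begin{equation}\label{eq:invariant}
\text{$v$ is live and $v\in W_i$ for every $i\in P$.}
\end{equation}
It starts at the root with $P=\{1,\dots,k\}$. There, statement~\eqref{eq:invariant} holds by assumption~(A) and item~1 of Lemma~\ref{lm:K}. At a non-leaf node $v$ with $a=\act(v)$, the walk takes two steps.

\medskip\noindent\emph{Step 1.} If $a$ is an active referee and $P$ meets both sides of the split of $a$, then replace $P$ by the larger of its two parts. We call this a \emph{halving}.

\medskip\noindent By item~2 of Lemma~\ref{lm:K}, after Step~1 there is at most one $i\in P$ such that $a\in K_i$.

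\medskip\noindent\emph{Step 2.} Apply the first of the following rules whose condition holds.
\begin{enumerate}
\item[(a)] If $v$ is critical, then move to a live child. If there is an $i\in P$ with $a\in K_i$, then also delete this $i$ from $P$. We call this a \emph{deletion caused by} $a$.
\item[(b)] If $a\in K_i$ for some $i\in P$, then move to a child in $W_i$.
\item[(c)] Otherwise, move to a child chosen uniformly at random.
\end{enumerate}
All ties are broken in a fixed way.

Each rule can be carried out and preserves statement~\eqref{eq:invariant}. Indeed, a live non-leaf node has a live child, and under rules (b) and (c) all children are live. If $i\in P$ and $a\notin K_i$, then all children of $v$ are in $W_i$ by Definition~\ref{df:win}. If $i\in P$ and $a\in K_i$, then either rule~(a) deletes $i$, or rule~(b) moves to a child in $W_i$, which exists by the same definition.

\begin{lemma}\label{lm:halvings}
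For every key, the walk ends at a $Z$-leaf. The agents acting on its path include active referees of at least $R$ different splits.
\end{lemma}
\begin{proof}
By statement~\eqref{eq:invariant}, the last node is a $Z$-leaf. Such a leaf belongs to no $W_i$, so $P$ is empty at the end.

After a deletion caused by $a$, no index $i$ with $a\in K_i$ remains in $P$, and $P$ never grows. Thus, each agent causes at most one deletion. By statement~\eqref{eq:critical}, each such agent is responsible at the final leaf. By assumption~(B), there are at most $q$ deletions.

By induction on the steps, $|P|\ge k2^{-\alpha}-\beta$ after $\alpha$ halvings and $\beta$ deletions. At the end, this gives $k2^{-\alpha}\le q$, so $\alpha\ge R$. After a halving, $P$ stays within one side of the split that was used. Therefore, different halvings use different splits.
\end{proof}

A path could contain active referees simply because it consults very many referees. The next proof shows that the walk is unlikely to follow such a path, since it branches randomly at all but at most $q$ of the inactive referees.

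\begin{lemma}\label{lm:probability}
If the key is chosen uniformly at random, then the walk ends at any given $Z$-leaf with probability at most $2^q(2\rho)^R$.
\end{lemma}
\begin{proof}
Fix a $Z$-leaf $n$. List, in a fixed order and without repetitions, the referees who act on the path from the root to $n$. This list does not depend on the key. By Lemma~\ref{lm:halvings}, the walk can reach $n$ only under keys for which the list contains active referees of at least $R$ different splits.

For each such key $x$, define a word $w(x)$ by reading the list from the beginning. Skip a referee if an active referee of the same split has already been read. Otherwise, write 1 if the referee is active and 0 if not. Stop after writing the $R$-th symbol 1. The resulting word has the form
\[
w=0^{z_1}1\,0^{z_2}1\cdots0^{z_R}1,\qquad z_1,\dots,z_R\ge0.
\]
Fix a word $w$ of this form that occurs for some key, and let $z=z_1+\dots+z_R$.

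The referee who produces each symbol is determined by the preceding symbols. Thus, $w$ determines $R$ referees, with pairwise different splits, who must all be active if $w(x)=w$. Hence, the probability that $w(x)$ is defined and equal to $w$ is at most $\rho^R$.

Now fix a key $x$ with $w(x)=w$. At least $z$ different inactive referees act on the path to $n$. By assumption~(B), at least $z-q$ of them are not responsible at $n$. By statement~\eqref{eq:critical}, the nodes of the path at which these referees act are not critical. By item~3 of Lemma~\ref{lm:K}, the walk uses rule~(c) at each such node that it reaches. The node has at least two children, so the walk stays on the path with probability at most $1/2$. Thus, under the key $x$, it reaches $n$ with probability at most $2^{q-z}$.

Summing over all words, the probability of reaching $n$ is at most
\[
\sum_{z_1,\dots,z_R\ge0}\rho^R\,2^{\,q-z_1-\dots-z_R}=2^q(2\rho)^R.\qedhere
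\]
\end{proof}

\begin{lemma}\label{lm:count}
The logarithm of the number of $Z$-leaves of $N$ is at least
\[
R\bigl(d-1-k\log(ed/k)\bigr)-q.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:halvings}, the probabilities of the $Z$-leaves sum to one. By Lemma~\ref{lm:probability}, there are at least $2^{-q}(2\rho)^{-R}$ such leaves. The statement follows from inequality~\eqref{eq:rho}.
\end{proof}

\subsection{Main Results}

We first state the upper bound.

\begin{theorem}\label{th:upper}
Let $M$ be a repairable mechanism with $m$ alternatives, size $s$, and height $h$. Let $q\ge1$ be an integer, and let $t\ge0$ be the least integer such that $qm^t\ge\lfloor\log s\rfloor$. Then $M$ is equivalent to a mechanism of diffusion degree at most $q$ and size at most $(q+m)s^{t+1}$. For $q=1$, the size is at most $ms^t$. If $M$ is binary, then so is the new mechanism, and its height is at most $(t+1)h+q+\lceil\log m\rceil$.
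\end{theorem}
\begin{proof}
By Lemma~\ref{lm:aon}, mechanism $M$ is all-or-nothing. Apply Lemma~\ref{lm:committee} to the coalition given by Lemma~\ref{lm:small}.
\end{proof}

For yes/no decisions, diffusion degree $\lfloor\log s\rfloor$ is thus available at size $O(s\log s)$, and diffusion degree one at size $2s^{\lceil\log\log s\rceil}$. Our main result is the corresponding lower bound.

\begin{theorem}\label{th:lower}
For each $m\ge2$, there is a constant $\lambda_0$ with the following property. Let $h$ and $q$ be positive integers such that $\lambda=h/q\ge\lambda_0$, and let $s=2^h$. Then there is a repairable binary mechanism $M$ with $m$ alternatives, height at most $h$, and size at most $s$, such that every equivalent mechanism of diffusion degree at most $q$ has size at least
\[
s^{\,(\log\lambda-2\log\log\lambda-2)/\lceil\log m\rceil}.
\]
The same bound holds for every mechanism with the agents and alternatives of $M$ in which, for some alternative $Z$, each coalition decisive in $M$ can prevent $Z$ at the root and at most $q$ agents are responsible at each $Z$-leaf.
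\end{theorem}
\begin{proof}
It suffices to prove the last sentence, because an equivalent mechanism of diffusion degree at most $q$ satisfies its conditions for every $Z$. Let $L=\log\lambda$. Choose $\lambda_0$ so that, for all $\lambda\ge\lambda_0$,
\begin{equation}\label{eq:large}
L-2\log L\ge1,\qquad L^2\ge3\mu,\qquad \frac{\log(16eL^2)}{L}+\frac1\lambda\le\frac1\mu.
\end{equation}
Define
\[
R=\lfloor L-2\log L\rfloor,\qquad k=q2^R,\qquad d=\lfloor h/\mu\rfloor-2k+1.
\]
Then $1\le R\le L$ and $h/(2L^2)<k\le h/L^2$. By the second inequality in~\eqref{eq:large},
\[
2\le k\le h/\mu-2k\le d\le h.
\]
Let $M=G^m_{k,d}$. By Lemma~\ref{lm:G}, it is binary and repairable, and its height is at most $\mu\lfloor h/\mu\rfloor\le h$. Hence, its size is at most $s$.

Since $d-1\ge h/\mu-3k$ and $ed/k\le2eL^2$,
\[
d-1-k\log(ed/k)\ \ge\ \frac h\mu-k\log(16eL^2).
\]
Also, $Rk\le h/L$ and $q=h/\lambda$. Thus, by Lemma~\ref{lm:count} and the third inequality in~\eqref{eq:large}, the logarithm of the number of $Z$-leaves is at least
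\[
h\left(\frac R\mu-\frac{\log(16eL^2)}{L}-\frac1\lambda\right)\ \ge\ h\cdot\frac{R-1}{\mu}\ \ge\ h\cdot\frac{L-2\log L-2}{\mu}.\qedhere
\]
\end{proof}

To compare the two theorems, let $S_m(s,q)$ be the least number such that every repairable mechanism with $m$ alternatives and size at most $s$ is equivalent to a mechanism of diffusion degree at most $q$ and size at most $S_m(s,q)$. Define $H_m(h,q)$ in the same way, with height in place of size and with both mechanisms required to be binary.

\begin{corollary}\label{cor:tight}
Fix $m\ge2$.
\begin{enumerate}
\item If $m$ is a power of two, in particular if $m=2$, then
\begin{align*}
S_m(s,q)&=s^{(1+o(1))\log_m\lambda}&&\text{as }\lambda=(\log s)/q\to\infty,\\
H_m(h,q)&=(1+o(1))\,h\log_m\lambda&&\text{as }\lambda=h/q\to\infty.
\end{align*}
For other $m$, the same formulas hold with $\Theta(1)$ in place of $1+o(1)$.
\item For any positive integer function $q(s)\le\log s$, the value $S_m(s,q(s))$ is bounded by a polynomial in $s$ iff $q(s)=\Omega(\log s)$.
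\end{enumerate}
\end{corollary}
\begin{proof}
Suppose that $\lambda=(\log s)/q\ge1$ and $s\ge m$. In Theorem~\ref{th:upper}, we have $t\le\log_m\lambda+1$ and $q+m\le s^2$. Hence,
\begin{equation}\label{eq:upper}
S_m(s,q)\le s^{\log_m\lambda+4}.
\end{equation}
Theorem~\ref{th:lower} with $h=\lfloor\log s\rfloor$ gives
\begin{equation}\label{eq:lower}
S_m(s,q)\ge s^{(1-o(1))(\log\lambda)/\mu}\qquad\text{as }\lambda\to\infty.
\end{equation}
A binary mechanism of height $h$ has size at most $2^h$. Thus, for $\lambda=h/q\to\infty$, the same two theorems give
\[
(1-o(1))\,h(\log\lambda)/\mu\ \le\ H_m(h,q)\ \le\ h(\log_m\lambda+4).
\]
This proves item~1, since $\mu=\log m$ if $m$ is a power of two. For item~2, note that $q(s)=\Omega(\log s)$ iff $(\log s)/q(s)$ is bounded, and use inequalities~\eqref{eq:upper} and~\eqref{eq:lower}.
\end{proof}

Finally, a mechanism is \emph{gap-free} if at least one agent is responsible at each leaf. Theorem~1 of \citet{nt-gap} states that a perfect-information mechanism with two alternatives is gap-free iff it is an elected dictatorship.

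\begin{corollary}\label{cor:gap}
Among the mechanisms of Definition~\ref{df:mechanism} equivalent to a given repairable yes/no mechanism, the smallest gap-free one and the smallest diffusion-free one have the same size. Hence, closing the responsibility gap of such a mechanism of size at most $s$ also requires size $s^{(1+o(1))\log\log s}$ in the worst case.
\end{corollary}
\begin{proof}
A diffusion-free mechanism is an elected dictatorship, so it is gap-free. A gap-free mechanism is an elected dictatorship, so by Lemma~\ref{lm:prune} it is equivalent to a diffusion-free mechanism of no greater size. The second claim follows from Corollary~\ref{cor:tight} with $m=2$ and $q=1$.
\end{proof}

\section{Conclusion}

We have shown that, even when the distribution of power allows a consecutive mechanism to be free of diffusion, choosing who decides can be superpolynomially more expensive than deciding. For yes/no decisions, Theorems~\ref{th:upper} and~\ref{th:lower} determine the asymptotic trade-off between this cost and the number of agents who share responsibility.

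Two questions remain open. The arbitration mechanism has exponentially many agents relative to its height, and we do not know whether polynomially many would give the same lower bound. Also, when the number $m$ of alternatives is not a power of two, the leading constants in our two exponents differ by the factor $\lceil\log m\rceil/\log m$.

\begin{thebibliography}{10}

\bibitem[Feige(1999)]{f99}
Feige, U. 1999. Noncryptographic selection protocols. In \emph{Proceedings of the 40th IEEE Symposium on Foundations of Computer Science}.

\bibitem[Frankfurt(1969)]{f69}
Frankfurt, H.~G. 1969. Alternate possibilities and moral responsibility. \emph{The Journal of Philosophy}, 66(23): 829--839.

\bibitem[Jiang and Naumov(2025)]{jn25}
Jiang, J.; and Naumov, P. 2025. Responsibility gap and diffusion in sequential decision-making mechanisms. arXiv:2507.02582.

\bibitem[Kozachinskiy and Podolskii(2020)]{kp20}
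Kozachinskiy, A.; and Podolskii, V. 2020. Multiparty Karchmer--Wigderson games and threshold circuits. arXiv:2002.07444.

\bibitem[Mohsen and Naumov(2026)]{mn26}
Mohsen, S.; and Naumov, P. 2026. Peer oversight in collective decision making. arXiv:2608.28754.

\bibitem[Moulin and Peleg(1982)]{mp82}
Moulin, H.; and Peleg, B. 1982. Cores of effectivity functions and implementation theory. \emph{Journal of Mathematical Economics}, 10(1): 115--145.

\bibitem[Naumov and Tao(2025a)]{nt-diffusion}
Naumov, P.; and Tao, J. 2025a. Diffusion of responsibility in collective decision making. arXiv:2506.07935.

\bibitem[Naumov and Tao(2025b)]{nt-gap}
Naumov, P.; and Tao, J. 2025b. Responsibility gap in collective decision making. arXiv:2505.06312.

\bibitem[Pudl\'ak and Impagliazzo(2000)]{pi00}
Pudl\'ak, P.; and Impagliazzo, R. 2000. A lower bound for DLL algorithms for $k$-SAT. In \emph{Proceedings of the 11th ACM-SIAM Symposium on Discrete Algorithms}.

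\bibitem[Wildon(2014)]{w14}
Wildon, M. 2014. Searching for knights and spies: a majority/minority game. arXiv:1412.4247.

\end{thebibliography}

\end{document}
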